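\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[square,authoryear]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\xrightarrow{\mathtt{p}}}
\newcommand{\dto}{\xrightarrow{\mathtt{d}}}
\newcommand{\cint}{\frac{1}{2\pi\iu}\oint_\Gamma}
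\newcommand{\const}{\mathrm{const}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{\textbf{Invariance principles for online spectral detection\\ of covariance change points}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A high-dimensional covariance matrix can be monitored online by summing standardized one-step differences of a linear spectral statistic of sequential Fisher matrices. The main theorem of Bao, Cheong, Li and Qiu asserts that this sum converges to a Brownian motion, for analytic test functions and entries with $4+\delta$ moments. We first determine the actual limit, under four moments. It is Brownian for affine test functions, but not for any other polynomial, nor, with Gaussian data, for the recommended function $\log(1+x)$. We then standardize each difference by its jackknife mean and variance. The new process does converge to a Brownian motion, under four moments for $C^2$ test functions and under two moments for a class of bounded increasing ones. Finally, we obtain the open-end null distribution for a wider class of weights, and the limit law of the detection delay.
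\end{abstract}

\tableofcontents

\section{Introduction}

An online change point procedure has to react quickly to a change while keeping the probability of a false alarm under control; see \citet{AK} for a survey. We study this problem for the covariance of $p$-dimensional observations $y_i=\Sigma_i^{1/2}x_i$, with $p$ comparable to the sample size. The hypotheses are
\[
H_0:\ \cov(y_i)=\Sigma_0\ \text{ for all } i
\qquad\text{vs}\qquad
H_1:\ \cov(y_i)=\begin{cases}\Sigma_0,& i\le k^\star,\\ \Sigma_1\ne\Sigma_0,& i>k^\star,\end{cases}
\]
where $\Sigma_0$, $\Sigma_1$ and $k^\star$ are unknown.

Existing online methods use maximum norms \citep{Ava}, leading eigenspaces \citep{XXM}, $U$-statistics \citep{LL}, or spectral divergences calibrated by the bootstrap \citep{CS}. Our starting point is the random matrix approach of \citet{BCLQ}. Let $F_k$ be the Fisher matrix that compares a reference sample with the later observations up to time $k$, and let $L_k(f)=\Tr f(F_k)-\Tr f(F_{k-1})$ be the one-step difference of a \emph{linear spectral statistic} (LSS). Their Theorem 2.2 states that the partial sums of $(L_k-\mu_k)/\sigma_k$, with deterministic $\mu_k$ and $\sigma_k$, converge to a Brownian motion. Their critical values are computed from that limit.

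The proof given there treats the standardized differences as martingale differences. However, the conditional mean of $L_k$ involves normalized traces of resolvents, which fluctuate at order $1/p$. These fluctuations are strongly correlated in $k$, so over order $p$ steps they contribute as much as the martingale part. Theorem \ref{thm:true} below computes their effect and shows that the Brownian limit fails in general.

Correlated increments are known in related models. \citet{DD} proved a functional limit theorem for sequential sample covariance matrices. For Gaussian entries, the spectra of the $F_k$ are a transformation of the Jacobi corners process. \citet{BG} described its fluctuations by the Gaussian free field, and \citet[Theorem 3.9]{GZ} treated weighted sums of its one-step differences. The convergence in Theorem \ref{thm:true} is the counterpart of these results for Fisher matrices with general entries.

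Our main result, Theorem \ref{thm:BM}, recovers the Brownian limit under weaker assumptions than those of \citet{BCLQ}. The difference $L_k$ is the effect of deleting the newest observation. We center and scale it by the mean and standard deviation of the effects of deleting each observation in turn. This produces exact \emph{reverse} martingale differences of conditional variance one, and requires neither contour integrals nor an estimate of the fourth moment. The ingredients are classical: the jackknife \citep{ES}, and reverse martingales of symmetric statistics \citep{Berk}. For $f(x)=x$ the differences are recursive residuals in the sense of \citet{BDE}. Comparing the newest score with the earlier ones is also the principle of conformal testing, where ranks give exactly distribution-free monitors \citep{VNG,BR}. We keep the sizes of the differences, so the Lindeberg condition and the response to a change require a spectral analysis.

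Section \ref{sec:main} states the results. The four theorems are proved in Sections \ref{sec:true}--\ref{sec:delay}, and the supporting estimates in the Appendix.

We write $\tr=p^{-1}\Tr$, $\|\cdot\|$ for the spectral or Euclidean norm, and $\Rightarrow$ for weak convergence in $D[0,T]$. The letter $W$ denotes a standard Brownian motion. A test function is called \emph{analytic} if it is real on $[0,\infty)$ and holomorphic near that set. The symbol ``$\const$'' stands for a deterministic quantity, which may depend on all parameters.

\section{Main Results}\label{sec:main}

\subsection{One-step LSS difference}

\begin{assumption}[Data generating model]\label{A}
The matrices $\Sigma_i$ are deterministic and positive definite. The entries of $x_1,x_2,\dots$ are i.i.d.\ with a fixed real law of mean $0$ and variance $1$.
\end{assumption}

\begin{assumption}[High-dimensional scaling]\label{B}
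The historical sample has size $n=k_1+k_2^\circ$, where $p/k_1\to c_1\in(0,1)$ and $p/k_2^\circ$ has a limit in $(0,\infty)$.
\end{assumption}

Put $\nu_4=\E x_{11}^4\le\infty$ and $\kappa=\nu_4-3$. At time $k$ we write $m=k-k_1$, $k_2=m-1$, and
\[
S_1=\frac1{k_1}\sum_{i=1}^{k_1}y_iy_i^\top,\qquad S_{2,k}=\frac1m\sum_{j=k_1+1}^{k}y_jy_j^\top,\qquad F_k=S_1^{-1}S_{2,k}.
\]
Let $\theta_k=c_1+(1-c_1)p/m$. When $(k-n)/n\to t$, denote the limits of $m/n$, $p/m$ and $\theta_k$ by $\lambda(t)$, $c_2(t)$ and $\theta(t)$. With $h=\sqrt{\theta(t)}$, the limiting bulk spectrum of $F_k$ is the interval $[a(t),b(t)]$ with endpoints $(1\mp h)^2/(1-c_1)^2$. For $\theta=h^2$ define
\[
a_r(h)=\frac1{2\pi}\int_0^{2\pi}f\biggl(\frac{|1+he^{\iu\varphi}|^2}{(1-c_1)^2}\biggr)\cos(r\varphi)\dif\varphi,\qquad
A_r(\theta)=\frac{a_r(h)}{h^r},\qquad B(\theta)=\sum_{r\ge1}r(-c_1)^{r-1}A_r(\theta),
\]
and, for $c_1<\theta'\le\theta$,
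\begin{align}
v_f(\theta)&=(\theta-c_1)\Bigl\{2\sum_{r\ge1}r^2\theta^{r-1}A_r(\theta)^2+\kappa(1-c_1)B(\theta)^2\Bigr\},\label{eq:v}\\
\cC_f(\theta,\theta')&=2\sum_{r\ge1}r\theta'^{\,r}A_r(\theta)A_r(\theta')+\kappa(1-c_1)(\theta'-c_1^2)B(\theta)B(\theta').\label{eq:C}
\end{align}

For $k_1<j\le k$, let $S_{2,k}^{(j)}=(mS_{2,k}-y_jy_j^\top)/k_2$ and $F_k^{(j)}=S_1^{-1}S_{2,k}^{(j)}$. Unless stated otherwise, $j$ runs over this range. Set
\[
L_{k,j}=\Tr f(F_k)-\Tr f(F_k^{(j)}),\qquad \hat\mu_k=\frac1m\sum_jL_{k,j},\qquad \hat\sigma_k^2=\frac1m\sum_j(L_{k,j}-\hat\mu_k)^2,
\]
so that $L_{k,k}=L_k(f)$. All these statistics are taken to be zero if $S_1$ is singular.

\begin{proposition}\label{pro:var}
Let Assumptions \ref{A} and \ref{B} and $H_0$ hold, with $\nu_4<\infty$ and $f\in C^2[0,\infty)$. If $(k-n)/n\to t\ge0$, then
\[
m\hat\sigma_k^2\pto v_f(\theta(t)),\qquad \max_j|L_{k,j}-\hat\mu_k|\pto0 .
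\]
Moreover, $v_f(\theta(t))>0$ unless $f$ is constant on $[a(t),b(t)]$.
\end{proposition}

The proof is in Section \ref{app:var}. There we also check that $v_f/k_2$ is the variance formula (2.4) of \citet{BCLQ}, so the next theorem applies to their process.

\begin{theorem}[Limit under deterministic standardization]\label{thm:true}
Let Assumptions \ref{A} and \ref{B} and $H_0$ hold, with $\nu_4<\infty$. Let $f$ be analytic and nonconstant, and fix $T>0$. Let $\sigma_k>0$ be deterministic with $m\sigma_k^2-v_f(\theta_k)\to0$ uniformly in $n<k\le n+nT$. Then there are deterministic $\mu_k$ such that
\[
W_{n,t}\coloneqq\frac1{\sqrt n}\sum_{k=n+1}^{n+\lfloor nt\rfloor}\frac{L_k(f)-\mu_k}{\sigma_k}\ \Rightarrow\ Z(t)\coloneqq\int_0^tg(s)\dif X(s),\qquad g(s)=\sqrt{\frac{\lambda(s)}{v_f(\theta(s))}} .
\]
Here $X$ is a continuous centered Gaussian process with $\cov(X(s),X(t))=\cC_f(\theta(s),\theta(t))$ for $s\le t$, and the integral is defined by parts.

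If $f$ is affine, $Z$ is a standard Brownian motion. If $f$ is not affine, $Z$ has dependent increments in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $f$ is a polynomial;
\item $f'((1-c_1)^{-2})\ne0$ and $\nu_4$ avoids at most one exceptional value, which is never $3$.
\end{enumerate}
In these cases no deterministic centering makes $W_{n,\cdot}$ converge to a Brownian motion.
\end{theorem}

Theorem \ref{thm:true} is proved in Section \ref{sec:true}.

\begin{remark}
The theorem covers $x^2$, $\log(1+x)$ and $x+\log(1+x)$, the three nonlinear test functions of \citet{BCLQ}. For example, let $\nu_4=3$ and $f(x)=(1-c_1)^4x^2$. Then $A_1=2(1+\theta)$ and $A_2=1$, and integration by parts gives
\[
\var Z(t)=t+16\iint_{0<s<s'<t}g(s)g(s')\,\dot\theta(s)\dot\theta(s')\{1+2\theta(s')\}\dif s\dif s'>t .
\]
For weights concentrated near $t$, the weighted suprema of $Z$ and $W$ therefore have different laws. The excess variance agrees in direction with the empirical sizes, between $0.12$ and $0.17$ at level $0.05$, reported in that paper for $x^2$ and power weights.
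\end{remark}

We now replace $\mu_k$ and $\sigma_k$ by their jackknife versions:
\[
\hat L_k=\frac{L_k(f)-\hat\mu_k}{\hat\sigma_k}\quad(\hat L_k=0\text{ if }\hat\sigma_k=0),\qquad
\hat\Psi(n,i)=\frac1{\sqrt n}\sum_{k=n+1}^{n+i}\hat L_k,\qquad \hat W_{n,t}=\hat\Psi(n,\lfloor nt\rfloor).
\]

\begin{theorem}[Weak convergence of $\hat W_{n,t}$ under $H_0$]\label{thm:BM}
Let Assumptions \ref{A} and \ref{B} and $H_0$ hold, together with one of the following:
\begin{enumerate}[label=(\alph*)]
\item $\nu_4<\infty$, and $f\in C^2[0,\infty)$ is nonconstant on $[a(t),b(t)]$ for every $t>0$;
\item $\nu_4\le\infty$ is arbitrary, $f'>0$ on $[0,\infty)$, and $f$ is holomorphic near $[0,\infty]$ in the Riemann sphere.
\end{enumerate}
Then $\hat W_{n,\cdot}\Rightarrow W$ for every $T>0$.
\end{theorem}

Theorem \ref{thm:BM} is proved in Section \ref{sec:BM}. Case (b) includes $x/(1+x)$ and $\log\{(1+x)/(1+\eta x)\}$ for $0<\eta<1$. For these functions one statistic and one critical value serve every entry law with finite variance.

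\subsection{Online change point detection procedure}

As in \citet{CSW} and \citet{BCLQ}, we take a weight $\rho$ and stop at
\[
\hat k^\star=n+\inf\{i\ge1:\ \hat T_p(n,i)>c_\alpha\},\qquad \hat T_p(n,i)=\rho(i/n)\,|\hat\Psi(n,i)| .
\]

\begin{assumption}[Weight function]\label{Cw}
For some $e_\rho\in(0,\infty]$, the function $\rho\ge0$ is continuous and not identically zero on $(0,e_\rho]\cap\mathbb R$, and vanishes beyond $e_\rho$. Moreover,
\[
\sum_{l\ge0}2^{-l}\sup_{2^{-l-1}\le t\le2^{-l}}\rho(t)^2<\infty,\qquad \limsup_{t\to\infty}\rho(t)\sqrt t\,\log\log t<\infty .
\]
\end{assumption}

\begin{theorem}[Limiting null distribution]\label{thm:null}
Under the conditions of Theorem \ref{thm:BM} and Assumption \ref{Cw},
\[
\sup_{i\ge1}\hat T_p(n,i)\dto\sup_{t>0}\rho(t)|W(t)| .
\]
\end{theorem}

The proof is in Section \ref{sec:null}. The limit law has no atoms \citep{Tsi}, so its $(1-\alpha)$-quantile $c_\alpha$ gives asymptotic level $\alpha$. No burn-in period is needed. \citet{BCLQ} assume $\rho(t)=O(1/t)$ at infinity, which excludes the weight $\rho_2(t)=[(1+t)\{\log(1+t)-2\log\alpha\}]^{-1/2}$ used in their simulations. Assumption \ref{Cw} admits $\rho_2$, for which $c_\alpha=1$ \citep{RS}.

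We next describe how the procedure reacts to a change.

\begin{assumption}[Change point]\label{D}
We have $k^\star\ge n$ and $(k^\star-n)/n\to t^\star<\infty$. The matrix $\Sigma=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$ has bounded norm, $\tr\Sigma\to\tau_1$ and $\tr\Sigma^2\to\tau_2$.
\end{assumption}

For $z\notin[a,b]$, let $w=w(z)$ be the solution with $|w|<1/h$ of
\begin{equation}\label{eq:w}
z=z_\theta(w)\coloneqq\frac{(1+1/w)(1+\theta w)}{(1-c_1)^2},\qquad\text{and put}\qquad \psi=-\frac{(\theta-c_1)w}{1+c_1w}.
\end{equation}
Let $\Gamma$ be a thin anticlockwise rectangle around $[0,R]$, where $R$ is a large constant. At $\theta=\theta(t^\star)$ define
\[
\cI_0=-\cint f'\log\{1+(\tau_1-1)\psi\}\dif z,\qquad \cI_1=-\cint f'\psi\dif z,\qquad \cI_2=\cint f'\psi^2\dif z,
\]
with the branch of the logarithm that vanishes at infinity.

\begin{theorem}[Detection delay time]\label{thm:delay}
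Let Assumptions \ref{A}--\ref{D} and $H_1$ hold, with $\nu_4<\infty$ and $f$ analytic and nonconstant. Write $v=v_f(\theta(t^\star))$ and $\lambda=\lambda(t^\star)$, and define $\ell_p$ and $G$ as follows.
\begin{enumerate}[label=(\Roman*)]
\item If $\tau_1\ne1$, let $\ell_p=1$ and $G(x)=\sqrt\lambda\sum_{1\le l\le x}\cI_0(v+l\cI_0^2)^{-1/2}$.
\item If $\tau_1=1$, let $\delta_p=\tr\Sigma-1$ and $\ell_p=\min\{\sqrt p,1/|\delta_p|\}$. Suppose $\ell_p\delta_p\to d_1$ and $\ell_p^2/p\to d_2$, as is always true along subsequences, and let
\[
G(x)=\sqrt{\lambda/v}\,\bigl\{d_1\cI_1x+\tfrac12d_2(\tau_2-1)\cI_2x^2\bigr\}.
\]
\end{enumerate}
Then, uniformly for $x$ in bounded subsets of $[0,\infty)$,
\begin{equation}\label{eq:G}
\frac1{\sqrt n}\sum_{k=k^\star+1}^{k^\star+\lfloor x\ell_p\rfloor}\hat L_k\pto G(x).
\end{equation}
If $G\not\equiv0$ and $\liminf_{t\to t^\star}\rho(t)>0$, the power tends to one and $(\hat k^\star-k^\star)_+=O_{\Prob}(\ell_p)$. If also $t^\star>0$, the law of $(\hat k^\star-k^\star)/\ell_p$ given $\hat k^\star>k^\star$ converges to the law of
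\[
\inf\{x>0:\ \rho(t^\star)|W(t^\star)+G(x)|>c_\alpha\}\qquad\text{given}\qquad\sup_{0<t\le t^\star}\rho(t)|W(t)|\le c_\alpha .
\]
\end{theorem}

The proof is in Section \ref{sec:delay}.

\begin{remark}
For $f(x)=\log(1+x)$, the residue at $-1$ gives $\cI_0=\log\{1+(\tau_1-1)\psi(-1)\}$, $\cI_1=\psi(-1)$ and $\cI_2=-\psi(-1)^2$, where $0<\psi(-1)<1$. Hence every change with $(\tau_1,\tau_2)\ne(1,1)$ is detected. The delay is $O_{\Prob}(1)$ if $\tau_1\ne1$ and $O_{\Prob}(\sqrt n)$ otherwise. For comparison, \citet[Theorem 2.5]{BCLQ} state the orders $\log n$ and $\sqrt n$ for late changes, without limit laws. We do not study the faster detection that a weight unbounded at zero may give when $t^\star=0$.
\end{remark}

\section{Proof of Theorem \ref{thm:true}}\label{sec:true}

\subsection{Resolvent estimates}\label{sec:prelim}

Multiplying all observations by $\Sigma_0^{-1/2}$ does not change the spectra, so from now on $\Sigma_0=I$. In this section $\nu_4<\infty$ and $K=n+\lfloor nT\rfloor$.

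We first truncate. Choose $\eta_p\to0$ so slowly that $M=\eta_p\sqrt p\to\infty$ and $\eta_p^{-4}\E x_{11}^4\one\{|x_{11}|>M\}\to0$. Put $\delta=\E x_{11}^2\one\{|x_{11}|>M\}$. Replace each entry $x$ by $x\one\{|x|\le M\}$ and then, independently with probability $\delta/(M^2-1+\delta)$, by a variable with values $\pm M$. The second moment is again one. Since $|\E x\one\{|x|\le M\}|\le\delta/M$, the sign can be biased so that the mean is zero. The new entry converges to the old one in $L^4$, and differs from it with probability $o(p^{-2})$. We may therefore work with the new entries.

For suitable constants $c_0,C_0>0$, Lemma \ref{lem:cited}(a) shows that the event
\[
\Omega=\Bigl\{\Bigl\|\sum_{i\le K}x_ix_i^\top\Bigr\|\le C_0p,\quad \min_{i\le k_1}\lambda_{\min}(S_1-x_ix_i^\top/k_1)\ge c_0\Bigr\}
\]
fails with probability $O(p^{-l})$ for every $l$. On $\Omega$, all Fisher matrices below have their spectra in a fixed interval $[0,R]\supset[a(0),b(0)]$.

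Each resolvent is set to zero unless the columns it involves obey the above norm bound and its reference matrix has smallest eigenvalue at least $c_0$. It is then bounded and depends only on its own columns. For polynomially bounded variables, $\E$ and $\E_\Omega=\E(\cdot\mid\Omega)$ differ by $O(p^{-l})$, and we pass between them without comment. The symbols $O_{L^r}$ and $o_{L^r}$ refer to $\E_\Omega$. All estimates are uniform in $n-1\le k\le K$ and for $z$ in compact subsets of $\mathbb C\setminus[0,R]$.

With $w$ as in \eqref{eq:w} and $\theta=c_1+(1-c_1)c_2$, where $c_2$ is the current ratio of dimension to sample size, put
\begin{equation}\label{eq:qu}
q=-\frac{(1-c_1)w}{1+\theta w},\qquad u=1+c_2q=\frac{1+c_1w}{1+\theta w},\qquad\text{so that}\quad\psi=\frac{c_2q}u .
\end{equation}
Integrating by parts and shrinking the contour to $|w|=1/h$, which is traversed clockwise, gives
\begin{equation}\label{eq:coef}
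\cint f'(z)w^r\dif z=rA_r(\theta),\qquad r\ge1 .
\end{equation}

\begin{lemma}\label{lem:trace}
Let $Q=(S_{2,k}-zS_1)^{-1}$ and $q_*=\E\tr Q$, and let $D,D_1,D_2$ be deterministic matrices of bounded norm. Then
\[
q_*=q+o(1),\qquad \Tr QD=q_*\Tr D+O_{L^2}(1),\qquad Q_{aa}=q_*+O_{L^2}(p^{-1/2}).
\]
Writing $Q_i,q_i,w_i$ for the values at $z_i$, and $\chi=\frac{(1+c_1w_1)(1+c_1w_2)}{(1-c_1)(1-\theta w_1w_2)}$, we also have
\[
\tr(Q_1D_1Q_2D_2)=q_1q_2\{\tr(D_1D_2)+(\chi-1)\tr D_1\tr D_2\}+o_{L^2}(1).
\]
\end{lemma}

Let $\tilde F=(m/k_2)F_k$ and $\Delta_j=\Delta_j(f)=\Tr f(\tilde F)-\Tr f(F_k^{(j)})$. A bar denotes the average over $j$. Then $L_{k,j}-\hat\mu_k=\Delta_j-\bar\Delta$, and we write
\[
R_k(f)=\Delta_k-\bar\Delta,\qquad J_k(f)^2=\sum_j(\Delta_j-\bar\Delta)^2=m\hat\sigma_k^2 .
\]
Put $Q^{(j)}=(S_{2,k}^{(j)}-zS_1)^{-1}$ and $\tilde Q=(\tilde F-z)^{-1}S_1^{-1}$. The rank-one formulas give
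\[
U_j\coloneqq1+\frac{y_j^\top Q^{(j)}y_j}{k_2}=\frac{\det(\tilde F-z)}{\det(F_k^{(j)}-z)},\qquad \frac1{U_j}=1-\frac{y_j^\top\tilde Qy_j}{k_2},\qquad z\Tr(\tilde F-z)^{-1}=\sum_j\Bigl(1-\frac1{U_j}\Bigr)-p .
\]
On $\Omega$, both $U_j$ and $1/U_j$ are bounded. Also $\Im U_j$ has the sign of $\Im z$ (unless $U_j\equiv1$), and $U_j>0$ for real $z\notin[0,R]$. By the argument principle,
\begin{equation}\label{eq:Delta}
\Delta_j=-\cint f'(z)\log U_j(z)\dif z .
\end{equation}
Any two points of $\{\Im\zeta\ge0,\ |\zeta|\ge c\}$ are joined within this set by a path of length comparable to their distance. Taylor's formula for $\log U_j$ therefore holds with the usual remainder bounds. We expand around $u_*=\E U_j=u+o(1)$, and put $\eps_j=U_j/u_*-1$.

\begin{lemma}\label{lem:eps}
We have $\eps_j=O_{L^2}(p^{-1/2})$, $\E_\Omega|\eps_j|^3=o(1/p)$, $\bar\eps=O_{L^2}(1/p)$, and
\[
\sum_j\eps_j(z_1)\eps_j(z_2)=(\theta-c_1)w_1w_2\biggl\{\frac2{1-\theta w_1w_2}+\frac{\kappa(1-c_1)}{(1+c_1w_1)(1+c_1w_2)}\biggr\}+o_{L^1}(1).
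\]
\end{lemma}

Lemmas \ref{lem:trace} and \ref{lem:eps} are proved in Sections \ref{app:trace} and \ref{app:eps}. Fix a closed rectangle $\mathcal U$ whose interior contains $\Gamma$, and let $\|\cdot\|_{\mathcal U}$ be the supremum norm on it.

\begin{lemma}\label{lem:drift}
The following hold uniformly over test functions that are holomorphic and uniformly bounded on $\mathcal U$.
\begin{enumerate}[label=(\alph*)]
\item For real $f$, $J_k(f)^2=v_f(\theta_k)+o_{L^1}(1)$ and $\E_\Omega|\Delta_j-\bar\Delta|^3=o(1/p)$.
\item The variables $(1-\E_\Omega)\Tr f(F_k)$ are uniformly integrable.
\item Let $\phi_k(z)=f_k(k_2z/m)-f_{k-1}(z)$ be $O(1/p)$ on $\Gamma$. Then
\begin{equation}\label{eq:drift}
(1-\E_\Omega)\{\Tr f_k(F_k)-\Tr f_{k-1}(F_{k-1})\}=R_k(f_{k-1})-\cint\Bigl(f_{k-1}'+\frac{m\phi_k}{zu}\Bigr)\bar\eps\dif z+o_{L^1}(1/p).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:Delta},
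\begin{equation}\label{eq:taylor}
\Delta_j=-\cint f'\bigl\{\log u_*+\eps_j-\tfrac12\eps_j^2+O(|\eps_j|^3)\bigr\}\dif z .
\end{equation}
The $\eps_j$ are bounded, so the third moment bound follows, and $\sum_j|\eps_j|^4$ and $m|\bar\eps|^2$ are $o_{L^1}(1)$. Up to $o_{L^1}(1)$, then, $J_k^2$ is the double contour integral of $f'(z_1)f'(z_2)\sum_j\eps_j(z_1)\eps_j(z_2)$. Expanding the kernel in Lemma \ref{lem:eps} in powers of $w_1,w_2$ and using \eqref{eq:coef} gives (a).

For holomorphic $\phi$, Cauchy's formula and the expansion of $1/U_j$ give
\[
\Tr\phi(\tilde F)=\const+\cint\frac{\phi}{z}\sum_j\frac1{U_j}\dif z=\const-\cint\frac{\phi}{zu}\,m\bar\eps\dif z+o_{L^1}\Bigl(\sup_\Gamma|\phi|\Bigr).
\]
Taking $\phi(z)=f(k_2z/m)$ proves (b). The increment in (c) equals $\Tr\phi_k(\tilde F)+\bar\Delta(f_{k-1})+R_k(f_{k-1})$. Apply the last display to the first term, and the average of \eqref{eq:taylor} to the second. Since $\E_\Omega R_k=0$ and $\E\bar\eps=0$, centering gives \eqref{eq:drift}.
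\end{proof}

\subsection{Weak convergence}\label{sec:weak}

Let $\cG_k$ be generated by $y_1,\dots,y_{k_1}$, the empirical measure of $y_{k_1+1},\dots,y_k$, and $y_{k+1},y_{k+2},\dots$. These $\sigma$-fields decrease in $k$, $\Omega\in\cG_K$, and $R_k$ is $\cG_{k-1}$-measurable. By exchangeability,
\begin{equation}\label{eq:exch}
\text{given $\cG_k$, the variable $R_k$ is uniformly distributed on the list $(\Delta_j-\bar\Delta)_j$,}
\end{equation}
jointly over test functions. Thus the $R_k$ are martingale differences in reversed time. Doob's inequality and Lemma \ref{lem:drift} with $f_k\equiv f$ give, for deterministic $|\gamma_k|\le1$,
\begin{equation}\label{eq:max}
\E_\Omega\bigl|(1-\E_\Omega)\Tr f(F_n)\bigr|+\E_\Omega\max_{l\le K}\Bigl|\sum_{k=n+1}^l\gamma_k(1-\E_\Omega)L_k(f)\Bigr|\le C\|f\|_{\mathcal U}.
\end{equation}

\emph{Step 1: statistics without drift.} We use shifted Chebyshev polynomials, as \citet{DP} do for Wishart matrices. Let $P_{r,\theta}$ be the polynomial of degree $r$ that equals $\zeta^r+\bar\zeta^r$ at $|1+\zeta|^2/(1-c_1)^2$ whenever $|\zeta|^2=\theta$. At such a point $x$ we have $(1-\xi\zeta)(1-\xi\bar\zeta)=(1+\xi)(1+\theta\xi)\{1-x/z_\theta(\xi)\}$. Hence, for small $\xi$,
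\begin{equation}\label{eq:gen}
\log\{1-x/z_\theta(\xi)\}=-\log\{(1+\xi)(1+\theta\xi)\}-\sum_{r\ge1}\frac{\xi^r}rP_{r,\theta}(x).
\end{equation}
Let $\xi$ range over a circle so small that $\zeta_k=z_{\theta_k}(\xi)$ lies far outside $\mathcal U$. Take $f_k(x)=\log(1-x/\zeta_k)$ and $H=(1+1/\xi)(1+c_1\xi)/(1-c_1)^2$. From \eqref{eq:w} and \eqref{eq:qu}, with $u$ evaluated at the parameter $\theta_{k-1}$,
\[
m\zeta_k=k_2\zeta_{k-1}+H,\qquad \zeta_{k-1}u(\zeta_{k-1})=H .
\]
Writing $\zeta=\zeta_{k-1}$, we get $m\phi_k(z)=Hz/\{\zeta(\zeta-z)\}+O(1/p)$, and so
\[
f_{k-1}'(z)+\frac{m\phi_k(z)}{zu(z)}=\frac{1-u(\zeta)/u(z)}{z-\zeta}+O(1/p).
\]
The pole at $\zeta$ is removable. Both this fraction and $\bar\eps$ are holomorphic outside $\Gamma$ and $O(1/z)$ at infinity, so their product integrates to zero. The integral in \eqref{eq:drift} is therefore $o_{L^1}(1/p)$. Put $Y_{r,k}=(1-\E_\Omega)\Tr P_{r,\theta_k}(F_k)$. Extracting the coefficient of $\xi^r$ in \eqref{eq:gen} by Cauchy's formula, we obtain
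\begin{equation}\label{eq:Y}
Y_{r,k}=Y_{r,K}-\sum_{l=k+1}^KR_l(P_{r,\theta_{l-1}})+o_{\Prob}(1),\qquad\text{uniformly in }n\le k\le K .
\end{equation}

\emph{Step 2: their limit.} Enlarge $T$, if necessary, so that $c_2(T)<1$. Define
\[
\Xi_{rs}(\theta)=2r\theta^r\one\{r=s\}+\kappa(1-c_1)(\theta-c_1^2)\,rs(-c_1)^{r+s-2}.
\]
By Lemmas \ref{lem:cited}(c) and \ref{lem:drift}(b), finitely many of the $Y_{r,K}$ converge jointly to a centered Gaussian vector with covariance $\Xi(\theta(T))$.

Note that $\theta_{k-1}-\theta_k=(\theta_{k-1}-c_1)/m$. By \eqref{eq:exch}, Lemma \ref{lem:drift}(a) and polarization,
\[
\E\{R_k(P_{r,\theta_{k-1}})R_k(P_{s,\theta_{k-1}})\mid\cG_k\}=(\theta_{k-1}-\theta_k)\,\Xi_{rs}'(\theta_k)+o_{L^1}(1/p),
\]
and the third moments give the Lindeberg condition. Lemma \ref{lem:mart}(a) thus applies to the sums in \eqref{eq:Y}. Its hypotheses survive conditioning on any events of $\cG_K$ whose probabilities stay away from zero, so the limit is independent of that of $(Y_{r,K})_r$. Hence the processes $Y_{r,n+\lfloor nt\rfloor}$ converge jointly to continuous centered Gaussian processes with
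\[
\cov(Y_r(t),Y_s(t'))=\Xi_{rs}(\theta(t\vee t')).
\]

\emph{Step 3: general $f$ and weights.} Let $X_n(t)=(1-\E_\Omega)\Tr f(F_{n+\lfloor nt\rfloor})$. A polynomial satisfies $f=A_0(\theta)+\sum_{r\ge1}A_r(\theta)P_{r,\theta}$. In that case $X_n\Rightarrow X=\sum_rA_r(\theta(\cdot))Y_r$, which has covariance \eqref{eq:C}.

For analytic $f$, take $\mathcal U$ thin and approximate $f$ on it by polynomials, using Runge's theorem. The bound \eqref{eq:max} controls the error in the supremum norm, uniformly in $n$, and $\cC_f$ is continuous under this approximation. So $X_n\Rightarrow X$ again.

Finally take $\mu_k=\E_\Omega L_k(f)$. By \eqref{eq:max} we may replace $1/(\sqrt n\sigma_k)$ by $g((k-n)/n)$. The function $g$ is smooth, so summation by parts gives $W_{n,\cdot}\Rightarrow Z$.

\subsection{Dependence of the increments}

If $f$ is affine, $X=A_1Y_1$ with $A_1$ constant. This process has independent increments. Since $\dot\theta=-(\theta-c_1)/\lambda$, its variance rate is $v_f/\lambda=g^{-2}$, and $Z$ is a standard Brownian motion.

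Now let $f$ be non-affine and suppose that $Z$ has independent increments. Then so does $X(t)-X(0)=\int_0^tg^{-1}\dif Z$, and therefore
\begin{equation}\label{eq:mixed}
\partial_\theta\partial_{\theta'}\cC_f(\theta,\theta')=0\qquad\text{for }\theta(T)<\theta'<\theta<\theta(0).
\end{equation}
We derive a contradiction in each case. Write $f_\circ(x)=f(x/(1-c_1)^2)$.

(i) We may take $f_\circ$ monic of degree $d\ge2$. For $r\le d$, $A_r$ is a polynomial with leading term $\binom dr\theta^{d-r}$, and $A_r=0$ for $r>d$. So $\cC_f$ is a polynomial in which $\theta^{d-1}\theta'^{\,d}$ has coefficient $d^2\{2+\kappa(1-c_1)\}$. This is positive because $\kappa\ge-2$, contradicting \eqref{eq:mixed}.

(ii) Condition \eqref{eq:mixed} is affine in $\kappa$, so it suffices to refute it for $\kappa=0$. Near each $h>0$ the $a_r$ extend holomorphically with a bound uniform in $r$. Hence $\cC_f=2\sum_rra_r(h)a_r(h')(h'/h)^r$ is real-analytic on $\{0<h'<h\}$, and \eqref{eq:mixed} holds on this whole set. Integrating from $\theta'=0$ gives
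\begin{equation}\label{eq:ident}
\sum_{r\ge1}rA_r'(\theta)\,h'^{\,r}a_r(h')=0,\qquad 0<h'<\sqrt\theta .
\end{equation}
For fixed $\theta$ we have $|A_r'(\theta)|\le C^r$. Also $\sup_{r\ge1}|a_r(h')|=O(h')$, and $a_1(h')\sim f_\circ'(1)h'$ with $f'_\circ(1)\ne0$. Dividing by $h'^2$ and letting $h'\to0$ shows that $A_1$ is constant.

Near $x=1$ write
\[
f_\circ(x)=\beta_0+\beta_1x+\beta_2\log x+\beta(x-1)^d+O(|x-1|^{d+1}),\qquad d\ge3,\quad\beta\ne0 .
\]
This is possible because a function $\beta_0+\beta_1x+\beta_2\log x$ that is analytic at zero is affine. For small $h$, the term $\beta_1x$ adds $\beta_1$ to $A_1$ and nothing to $A_r$ for $r\ge2$. The logarithm adds $\beta_2(-1)^{r-1}/r$ to $A_r$. The remaining terms equal $\beta(2h\cos\varphi)^d+O(h^{d+1})$ on the circle of integration. If $d$ were odd, $A_1$ would not be constant. So $d\ge4$ is even, and
\[
A_2(h^2)=-\beta_2/2+\beta\tbinom d{d/2-1}h^{d-2}+O(h^{d-1})
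\]
is not constant.

On the other hand, $|a_2(h')|$ and $\sup_{r\ge2}|a_r(h')|$ have the same exact order as $h'\to0$, namely $h'^2$ if $\beta_2\ne0$ and $h'^{\,d}$ otherwise. The term $r=1$ of \eqref{eq:ident} vanishes. Dividing by $h'^2a_2(h')$ and letting $h'\to0$ gives $A_2'\equiv0$, a contradiction.

Another deterministic centering only shifts $W_{n,\cdot}$ by a deterministic function, which cannot change the covariance of a limit. \qed

\section{Proof of Theorem \ref{thm:BM}}\label{sec:BM}

The theorem follows from Proposition \ref{pro:var} and two lemmas. In this section the entries are not truncated.

\begin{lemma}[Lindeberg criterion]\label{lem:crit}
Suppose that, under $H_0$, $\Prob(J_k>0)\to1$ and $\max_j|\Delta_j-\bar\Delta|/J_k\pto0$ whenever $(k-n)/n\to t>0$. Then $\hat W_{n,\cdot}\Rightarrow W$.
\end{lemma}

\begin{lemma}[Infinite fourth moment]\label{lem:heavy}
Let $H_0$ hold with $\nu_4=\infty$, and let $f$ be as in Theorem \ref{thm:BM}(b). If $(k-n)/n\to t>0$, then $J_k\pto\infty$.
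\end{lemma}

If $\nu_4<\infty$, Proposition \ref{pro:var} verifies the criterion in both cases of the theorem. In case (b), interlacing gives $0\le\Delta_j\le f(\infty)-f(0)$, so Lemma \ref{lem:heavy} verifies it when $\nu_4=\infty$.

\subsection{Proof of Lemma \ref{lem:crit}}

Property \eqref{eq:exch} uses only exchangeability. It gives, for every $k>n$,
\begin{equation}\label{eq:rev}
\E(\hat L_k\mid\cG_k)=0,\qquad \E(\hat L_k^2\mid\cG_k)=\one\{J_k>0\},\qquad|\hat L_k|\le\sqrt m,
\end{equation}
and
\[
\E\hat L_k^2\one\{|\hat L_k|>\eta\sqrt n\}\le\Prob\Bigl(\max_j|\Delta_j-\bar\Delta|>\eta J_k\sqrt{n/m}\Bigr).
\]
Average over $n<k\le n+nT$ and use dominated convergence in $t=(k-n)/n$. This verifies both conditions of Lemma \ref{lem:mart}(a) for the differences $\hat L_k/\sqrt n$ taken in reversed order. Their partial sums converge to a standard Brownian motion $W^*$. Hence $\hat W_{n,t}\Rightarrow W^*(T)-W^*(T-t)$, which is again a standard Brownian motion. \qed

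\subsection{Proof of Lemma \ref{lem:heavy}}

Number the second sample from $1$ to $m$. It suffices to show that
\begin{equation}\label{eq:anti}
\Prob(|\Delta_1-\Delta_2|\le N/\sqrt p)\to0\qquad\text{for every }N .
\end{equation}
Indeed, by exchangeability and Markov's inequality, at least half of all pairs then satisfy $|\Delta_i-\Delta_j|>N/\sqrt p$ with probability tending to one, and $J_k^2=(2m)^{-1}\sum_{i,j}(\Delta_i-\Delta_j)^2$.

Let $S'=k_2^{-1}\sum_{j\ge3}x_jx_j^\top$ and $Q=(S'-zS_1)^{-1}$. In this proof $\Gamma$ is a clockwise Jordan curve in $\mathbb C\setminus[0,\infty)$, symmetric about the real axis, on and outside which $f$ is holomorphic. As in \eqref{eq:Delta},
\[
\Delta_1-\Delta_2=\Phi(x_1)-\Phi(x_2),\qquad \Phi(x)=-\cint f'\log(1+x^\top Qx/k_2)\dif z .
\]
By Lemma \ref{lem:cited}(b) and the law of large numbers, we may assume that $\lambda_{\min}(S_1)\ge c$ and $\tr S_1,\tr S'\le2$. Then $\|Q\|\le C$ on $\Gamma$. For any matrix $\Lambda\ge0$ and vector $\xi$,
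\begin{equation}\label{eq:rank1}
1-\frac1{1+\xi^\top(\Lambda-z)^{-1}\xi}=\xi^\top(\Lambda+\xi\xi^\top-z)^{-1}\xi ,
\end{equation}
and the right side has modulus at most $\sup_{y\ge0}|y/(y-z)|$. So the argument of the logarithm stays away from zero.

\emph{Step 1: a lower bound.} Let $(\lambda_a,v_a)$ be the eigenpairs of $S_1^{-1/2}S'S_1^{-1/2}$. Put $\Lambda=\operatorname{diag}(\lambda_a)$ and $\xi_a^2=v_a^\top S_1^{-1}v_a/k_2$. Then $s\coloneqq\Tr Q/k_2=\xi^\top(\Lambda-z)^{-1}\xi$. Moreover $c\le\|\xi\|^2\le C$ and $\xi^\top(\Lambda+\xi\xi^\top)\xi\le C$. The spectral measure of $\Lambda+\xi\xi^\top$ at $\xi$ therefore has at least half of its mass in a fixed compact interval. Since $f'>0$, \eqref{eq:rank1} gives
\begin{equation}\label{eq:lower}
-\cint f'\frac s{1+s}\dif z=\xi^\top f'(\Lambda+\xi\xi^\top)\xi\ge c .
\end{equation}

\emph{Step 2: conditioning on the large entries.} Fix a large $M$; below, $c$ and $C$ do not depend on $M$. Write $x=x_1$ and let $E$ be the set of coordinates at which $x$ has modulus at most $M$. Condition on $E$, on the coordinates outside $E$, and on all other observations. Then $x=x^\circ+\tilde x$, where $x^\circ$ is the conditional mean and $\tilde x$ has i.i.d.\ bounded centered coordinates on $E$ and vanishes elsewhere. As $M\to\infty$, their variance $\sigma_M^2$ tends to $1$, while $V_M=\var(\tilde x_a^2)\to\infty$. With probability tending to one, $|E^c|+\|x^\circ\|^2\le\delta_Mp$, where $\delta_M\to0$.

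Let $s_M$ be the conditional mean of $x^\top Qx/k_2$. Then $|s_M-s|\le C(\delta_M+|\sigma_M^2-1|)$. The conditional variance of $x^\top Qx/k_2$ is $O(1/p)$ for fixed $M$, so Taylor's formula gives
\[
\Phi(x)=\Phi_0+\frac1{k_2}\Bigl\{\sum_{a\in E}A_{aa}(\tilde x_a^2-\sigma_M^2)+\sum_{a\ne b}A_{ab}\tilde x_a\tilde x_b+2x^{\circ\top}A\tilde x\Bigr\}+O_{\Prob}(1/p),\qquad A=-\cint\frac{f'Q}{1+s_M}\dif z .
\]
Here $\Phi_0$ and $A$ are fixed by the conditioning, and $A$ is real symmetric with $\|A\|\le C$. By \eqref{eq:lower}, $\sum_{a\in E}A_{aa}\ge cp$ for large $M$.

The first sum in braces thus has independent bounded terms and variance at least $cV_Mp$. The other two terms have variance at most $Cp$. The Berry--Esseen theorem and Chebyshev's inequality give, for every $N'$,
\[
\limsup_{p\to\infty}\Prob(|\Phi(x_1)-\Phi(x_2)|\le N/\sqrt p)\le\frac{C(N+N')}{\sqrt{V_M}}+\frac C{N'^2}.
\]
Letting $M\to\infty$ and then $N'\to\infty$ proves \eqref{eq:anti}. \qed

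\section{Proof of Theorem \ref{thm:null}}\label{sec:null}

Theorem \ref{thm:BM} gives convergence of the supremum over $2^{-N}\le i/n\le2^N$ for each $N$. It remains to show that the two tails are negligible as $N\to\infty$, uniformly in $n$. This uses only \eqref{eq:rev}, so no spectral estimate is needed when $m\gg p$.

A forward partial sum is the difference of two reversed partial sums. Doob's inequality therefore gives $\E\max_{i\le nt}\hat\Psi(n,i)^2\le16t$, and
\[
\E\max_{i\le2^{-N}n}\hat T_p(n,i)^2\le16\sum_{l\ge N}2^{-l}\sup_{2^{-l-1}\le t\le2^{-l}}\rho(t)^2\to0 .
\]

For $i\le2^ln$ with $l\ge0$, the reversed martingale has increments bounded by $b=(2^{l+1}n)^{1/2}$ and total conditional variance at most $b^2$. For large $l$ we have $\rho\le C2^{-l/2}/\log l$ on $[2^{l-1},2^l]$. By Lemma \ref{lem:mart}(b),
\[
\Prob\Bigl(\max_{2^{l-1}n\le i\le2^ln}\hat T_p(n,i)>\eta\Bigr)\le2(e/x_l)^{x_l},\qquad x_l=c\eta\log l .
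\]
The bound decays faster than any power of $l$, so it is summable.

The tails of $\rho|W|$ are negligible by the same Doob bound at zero and by the law of the iterated logarithm at infinity. \qed

\section{Proof of Theorem \ref{thm:delay}}\label{sec:delay}

After whitening, $y_j=x_j$ for $j\le k^\star$ and $y_j=\Theta x_j$ for $j>k^\star$, where $\Theta\Theta^\top=\Sigma$. We use the setting of Section \ref{sec:prelim} with $T>t^\star$ and a larger $R$. Formula \eqref{eq:Delta} remains valid. A superscript $0$ marks quantities computed from the $x_j$, and $u_*$ keeps its null value.

Let $k=k^\star+\ell$. The matrix $Q^{(j)}-Q^{(j),0}$ is independent of $x_j$, has bounded norm, and has rank at most $2\ell$ on $\Omega$. Recall that
\begin{equation}\label{eq:ratio}
\hat L_k/\sqrt n=\sqrt{m/n}\;R_k/J_k .
\end{equation}

\emph{Case (I).} Fix $\ell$. For $j\le k^\star$, Lemma \ref{lem:quad} gives $U_j-U_j^0=O_{L^2}(1/p)$, so $\Delta_j-\Delta_j^0=O_{L^2}(1/p)$. For $j>k^\star$, Lemmas \ref{lem:quad} and \ref{lem:trace} give $U_j\to1+\tau_1c_2q=u\{1+(\tau_1-1)\psi\}$ in $L^2$, so $\Delta_j-\Delta_j^0\pto\cI_0$. By Proposition \ref{pro:var}, $R_k\pto\cI_0$ and $J_k^2\pto v+\ell\cI_0^2$. Now \eqref{eq:G} follows from \eqref{eq:ratio}.

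\emph{Case (II).} Here $\ell_p\to\infty$. Let $\ell\le C\ell_p$, so that $p^{-1/2}$, $\delta_p$ and $\ell/p$ are all $O(1/\ell_p)$. Pass from $Q^{(j),0}$ to $Q^{(j)}$ by replacing one column $x$ by $y=\Theta x$ at a time. If $Q$ is the resolvent without that column, the trace of the resolvent against a bounded matrix $D$ changes by
\[
\frac{x^\top QDQx}{k_2+x^\top Qx}-\frac{y^\top QDQy}{k_2+y^\top Qy}=-\frac{c_2q^2}u\tr\{D(\Sigma-I)\}+o_{L^2}(1).
\]
We used $\tr(\Sigma-I)\to0$ and Lemma \ref{lem:trace}. The latter applies to normalized traces of $Q$, because $Q$ differs from a null resolvent by a bounded matrix of rank $o(p)$.

Sum these changes, with $D=I$ if $j\le k^\star$ and $D=\Sigma$ if $j>k^\star$. Lemmas \ref{lem:quad} and \ref{lem:trace} then give
\begin{align}
U_j-U_j^0&=O_{L^2}(\sqrt\ell/p)+o_{L^2}(\ell/p), && j\le k^\star,\label{eq:old}\\
\eps_j&=e_j+\delta_p\psi-\frac\ell p(\tau_2-1)\psi^2+o_{L^2}(1/\ell_p), && j>k^\star,\label{eq:new}
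\end{align}
where $e_j=(y_j^\top Q^{(j)}y_j-\Tr Q^{(j)}\Sigma)/(k_2u_*)=O_{L^2}(p^{-1/2})$. It follows that
\begin{equation}\label{eq:compare}
\sum_j\E_\Omega|\Delta_j-\Delta_j^0|^2\to0,\qquad\bar\Delta-\bar\Delta^0=o_{L^2}(1/\ell_p),\qquad R_k=O_{L^2}(1/\ell_p).
\end{equation}
Apply \eqref{eq:taylor} to $\Delta_k$ and to $\bar\Delta^0$, using \eqref{eq:new} for the first and Lemma \ref{lem:eps} for the second. We get
\begin{equation}\label{eq:Rk}
R_k=-\cint f'e_k\dif z+\delta_p\cI_1+\frac\ell p(\tau_2-1)\cI_2+o_{L^1}(1/\ell_p).
\end{equation}
The integrals are forward martingale differences of variance $O(1/p)$, so their partial sums are uniformly $o_{\Prob}(1)$.

It remains to control the denominator. By \eqref{eq:compare} and Proposition \ref{pro:var}, $J_k\pto\sqrt v$ along each sequence $\ell\le C\ell_p$. For $j<k$, the matrices $Q^{(j)}/k_2$ at times $k$ and $k-1$ are independent of $x_j$, and by the resolvent identity their difference has nuclear norm $O(1/p)$. So $\Delta_j$ changes by $O_{L^2}(1/p)$ in one step. Since $J_k$ is the Euclidean distance from $(\Delta_j)_j$ to the constant vectors,
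\[
|J_k-J_{k-1}|\le2|R_k|+O_{L^2}(p^{-1/2})=O_{L^2}(1/\ell_p).
\]
On a block of $\eta\ell_p$ steps the oscillation of $J_k$ is thus $O_{L^2}(\eta)$. Chebyshev's inequality and a union bound over $O(1/\eta)$ blocks show that $J_k\pto\sqrt v$ uniformly. As $\sum_\ell|R_k|=O_{\Prob}(1)$, \eqref{eq:ratio} and \eqref{eq:Rk} give \eqref{eq:G}.

\emph{The stopping time.} Up to time $k^\star$ the process has its null law, so Theorem \ref{thm:BM} and Section \ref{sec:null} apply to it. If $G\not\equiv0$, then $|G(x)|\to\infty$, and \eqref{eq:G} gives the power and the bound on the delay.

Let $t^\star>0$. The variable $\sup_{t\le t^\star}\rho(t)|W(t)|$ has no atom at $c_\alpha$, and it is at most $c_\alpha$ with probability at least $1-\alpha$. For all but countably many $y$, the first passage time of $\rho(t^\star)|y+G|$ above $c_\alpha$ is stable under locally uniform perturbations. Since $W(t^\star)$ has a density, the limit law follows. \qed

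\appendix

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:cited}
Let $S$ be the sample covariance matrix of $N$ vectors in $\mathbb R^p$ with i.i.d.\ entries of mean $0$ and variance $1$, where $p/N\to c\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item \citep[(1.9a), (1.9b)]{BS04} Suppose the entries are bounded by $\eta_p\sqrt p$ with $\eta_p\to0$, and have bounded fourth moments. For all $\eta,l>0$, the probability that $S$ has an eigenvalue outside $[(1-\sqrt c)^2-\eta,(1+\sqrt c)^2+\eta]$ is $O(p^{-l})$.
\item \citep{Tik} For a fixed entry law, $\lambda_{\min}(S)\to(1-\sqrt c)^2$ almost surely.
\item \citep{Zheng} Let Assumption \ref{A} and $H_0$ hold, with $\nu_4<\infty$, $p/k_1\to c_1\in(0,1)$ and $p/m\to c_2\in(0,1)$. For polynomials $f$, the variables $\Tr f(F_k)-\const$ converge jointly to Gaussian variables with variance
\[
2\sum_{r\ge1}ra_r(h)^2+\kappa(c_1+c_2)\frac{(1-c_1)^2}{h^2}\Bigl\{\sum_{r\ge1}ra_r(h)\Bigl(-\frac{c_1}h\Bigr)^{r-1}\Bigr\}^2=\cC_f(\theta,\theta).
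\]
\end{enumerate}
\end{lemma}

The variance in (c) is the Fourier expansion of Zheng's contour integrals, which are also displayed in \citet[Theorem 2.2]{BJYZ}.

\begin{lemma}\label{lem:mart}
\begin{enumerate}[label=(\alph*)]
\item \citep[Theorem VIII.3.33]{JS} Consider an array of square integrable vector martingale differences that satisfies the Lindeberg condition. Suppose the sums of conditional covariances up to each time $t$ converge in probability to a continuous deterministic $V(t)$. Then the partial sum process converges weakly to the continuous Gaussian martingale with covariance $V$.
\item \citep{Fre} If a martingale $(M_i)$ starts at $0$, has increments bounded by $b$, and has total conditional variance at most $b^2$, then $\Prob(\max_i|M_i|\ge xb)\le2(e/x)^x$ for $x>0$.
\item (Efron--Stein) If $Y$ is a function of independent variables and $Y_i$ does not depend on the $i$-th one, then $\var Y\le\sum_i\E|Y-Y_i|^2$.
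\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:quad}
Let $x$ have the truncated entries of Section \ref{sec:prelim}. For deterministic symmetric matrices $A$ and $A'$,
\[
\E(x^\top Ax-\Tr A)(x^\top A'x-\Tr A')=2\Tr AA'+(\kappa+o(1))\sum_aA_{aa}A'_{aa}.
\]
In particular $\var(x^\top Ax)\le C\Tr AA^*$ for every $A$. The variables $p^{-1}|x^\top Ax-\Tr A|^2$ with $\|A\|\le1$ are uniformly integrable.
\end{lemma}

\begin{proof}
The identity follows by expansion. For the last claim, split each entry into a bounded centered part and a centered remainder of $L^4$ norm at most $\delta$, uniformly in $p$. The centered form in the bounded parts has fourth moment $O(p^2)$ \citep[Lemma B.26]{BS10}, and the rest has variance $O(\delta^2p)$.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:trace}}\label{app:trace}

We use the leave-one-out method of \citet{BS04}. Write $Q^{-1}=\sum_{i\le k}\omega_ix_ix_i^\top$, with $\omega_i=-z/k_1$ for $i\le k_1$ and $\omega_i=1/m$ otherwise. Let $Q_{-i}$ omit the $i$-th term, and let $b_i=1+\omega_ix_i^\top Q_{-i}x_i$. On $\Omega$,
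\begin{equation}\label{eq:SM}
Q=Q_{-i}-\frac{\omega_i}{b_i}Q_{-i}x_ix_i^\top Q_{-i},\qquad x_i^\top Q=\frac{x_i^\top Q_{-i}}{b_i},\qquad\frac1{b_i}=1-\omega_ix_i^\top Qx_i .
\end{equation}
Thus $b_i^{\pm1}$ are bounded, and $Q-Q_{-i}$ has rank one and bounded norm.

\emph{Variances.} The Efron--Stein inequality gives $\var\Tr Q=O(p)$. Hence $b_i=b_i^*+O_{L^2}(p^{-1/2})$ with $b_i^*=1+\omega_ipq_*$, and $b_i^*$ is bounded away from zero. Put $\beta_i=\omega_i/b_i^*$. By \eqref{eq:SM} and Lemma \ref{lem:quad},
\[
\Tr QD=\Tr Q_{-i}D-\beta_i\Tr(Q_{-i}DQ_{-i})+O_{L^2}(p^{-1/2}),\qquad Q_{aa}=(Q_{-i})_{aa}+O_{L^2}(1/p).
\]
A second application of Efron--Stein gives $\var\Tr QD=O(1)$ and $\var Q_{aa}=O(1/p)$. By symmetry, $\E Q_{aa}=q_*$.

\emph{Means.} We have $\Tr D=\sum_i\omega_ix_i^\top Q_{-i}Dx_i/b_i$. In each term the numerator and the denominator are bounded and have variance $O(1/p)$, and $\E b_i=b_i^*+O(1/p)$. Expanding $1/b_i$ to second order gives
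\[
\Tr D=\Bigl(\sum_i\beta_i\Bigr)\E\Tr QD+O(1).
\]
The case $D=I$ reads $q_*\sum_i\beta_i=1+O(1/p)$. Multiplying the general case by $q_*$ then gives $\E\Tr QD=q_*\Tr D+O(1)$.

The function $q_*$ is holomorphic and bounded by $C/\operatorname{dist}(z,[0,R])$. Along any subsequence with $p/m\to c_2$, each of its limits $\tilde q$ vanishes at infinity and satisfies
\[
\frac{\tilde q}{1+c_2\tilde q}-\frac{z\tilde q}{1-c_1z\tilde q}=1,\qquad\text{that is,}\qquad\theta z\tilde q^{\,2}+\{c_2-1+(1-c_1)z\}\tilde q+1=0 .
\]
Substitution shows that $q$ is a root. The other root, $1/(\theta zq)$, does not vanish at infinity. Hence $\tilde q=q$.

\emph{Two resolvents.} Apply \eqref{eq:SM} to both resolvents in
\[
\Tr(D_1Q_2D_2)=\sum_i\omega_i(z_1)\,x_i^\top Q_1D_1Q_2D_2x_i ,
\]
and replace each quadratic form by its trace. After multiplying by $q_1/p$ we obtain
\[
\tr(Q_1D_1Q_2D_2)=q_1q_2\tr(D_1D_2)+\varpi\,\tr(Q_1D_1Q_2)\tr D_2+o_{L^2}(1),
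\]
where, by \eqref{eq:w} and \eqref{eq:qu},
\[
\varpi=pq_1q_2\sum_i\beta_i(z_1)\beta_i(z_2)=\frac{c_2(1-c_1)^2w_1w_2+c_1(1+w_1)(1+w_2)}{(1+c_1w_1)(1+c_1w_2)}+o(1)=1-\frac1\chi+o(1).
\]
Taking $D_2=I$ gives $\tr(Q_1D_1Q_2)=\chi q_1q_2\tr D_1+o_{L^2}(1)$. Substituting this back proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:eps}}\label{app:eps}

Number the second sample from $1$ to $m$, and put $e_j=(x_j^\top Q^{(j)}x_j-\Tr Q^{(j)})/(k_2u_*)$. By Lemma \ref{lem:trace}, $\eps_j-e_j=O_{L^2}(1/p)$. So $p|\eps_j|^2$ is uniformly integrable by Lemma \ref{lem:quad}. Since $\eps_j$ is bounded on $\Omega$ and tends to zero in probability, the first two claims follow.

For fixed $r$ and $j\le r$, define $e_j^{[r]}$ like $e_j$, but with the resolvent $Q^{[r]}$ from which all of $x_1,\dots,x_r$ are omitted. The matrix $Q^{(j)}-Q^{[r]}$ is independent of $x_j$, and has bounded rank and norm on $\Omega$. Therefore $e_j-e_j^{[r]}=O_{L^2}(1/p)$.

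Take $r=2$. Both $e_2$ and $e_2^{[2]}$ have mean zero with respect to $x_2$, on which $e_1^{[2]}$ does not depend. The same is true with the indices exchanged. Hence
\[
\cov(e_1,e_2)=\cov\bigl(e_1-e_1^{[2]},\,e_2-e_2^{[2]}\bigr)=O(p^{-2}),
\]
and $\bar\eps=O_{L^2}(1/p)$.

Let $V$ be the main term in the last claim. By exchangeability and Jensen's inequality,
\[
\E_\Omega\Bigl|\sum_j\eps_j(z_1)\eps_j(z_2)-V\Bigr|\le\E\Bigl|\frac1r\sum_{j\le r}m\,e_j^{[r]}(z_1)e_j^{[r]}(z_2)-V\Bigr|+o(1).
\]
Given the other columns, the $r$ summands are i.i.d.\ and belong to a uniformly integrable family. By Lemmas \ref{lem:quad} and \ref{lem:trace}, their conditional mean is
\[
\frac{c_2q_1q_2}{u(z_1)u(z_2)}(2\chi+\kappa)+o_{L^1}(1)=V+o_{L^1}(1).
\]
Let $p\to\infty$ and then $r\to\infty$. The $L^1$ law of large numbers, which is uniform over such families, finishes the proof. \qed

\subsection{Proof of Proposition \ref{pro:var}}\label{app:var}

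For polynomials, both limits follow from Lemma \ref{lem:drift}(a). The map $f\mapsto J_k(f)$ is a seminorm that dominates $\max_j|\Delta_j-\bar\Delta|$. By Parseval's identity, $v_f$ is continuous in the norm of $C^1[0,R]$. Since polynomials are dense in $C^2[0,R]$, it suffices to prove
\begin{equation}\label{eq:C2}
\E_\Omega J_k(f)^2\le C\|f\|_{C^2[0,R]}^2 .
\end{equation}

Normalize the norm to one, and extend $f$ to a $C^2$ function supported in $[0,R+1]$ with bounded norm. Condition on an $S_1$ with $\lambda_{\min}(S_1)\ge c_0$. Let $S'$ be as in the proof of Lemma \ref{lem:heavy}, and put $\Phi(x)=\Tr f(S_1^{-1}(S'+xx^\top/k_2))$. Then
\[
\E J_k^2=\tfrac12(m-1)\E(\Delta_1-\Delta_2)^2=(m-1)\,\E\var(\Phi(x)\mid S').
\]
Up to an additive constant, $2\Phi(x)=\Tr\tilde f(\mathcal Y)$, where $\tilde f(y)=f(y^2)$ and $\mathcal Y=\bigl(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\bigr)$. Only the last column of $Y$, namely $S_1^{-1/2}x/\sqrt{k_2}$, depends on $x$. The derivative of $\mathcal Y$ in a unit direction has rank two and norm $O(p^{-1/2})$. The standard formulas for the first two derivatives of a trace give $\|\nabla\Phi\|^2\le C/p$ and $\|\nabla^2\Phi\|\le C/p$.

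Let $x^a$ be $x$ with its $a$-th coordinate $x_a$ set to zero. Then
\[
|\Phi(x)-\Phi(x^a)|\le|x_a||\partial_a\Phi(x^a)|+Cx_a^2/p,\qquad|\partial_a\Phi(x^a)|\le|\partial_a\Phi(x)|+C|x_a|/p .
\]
Since $x_a$ is independent of $x^a$, the Efron--Stein inequality gives $\var(\Phi\mid S')\le C\sup\|\nabla\Phi\|^2+C/p=O(1/p)$. This proves \eqref{eq:C2}.

For positivity, the Cauchy--Schwarz inequality gives $B^2\le(1-c_1^2/\theta)^{-1}\sum_rr^2\theta^{r-1}A_r^2$. We have $\kappa\ge-2$, and $1-c_1<1-c_1^2/\theta$ because $\theta>c_1$. So $v_f>0$ unless $A_r=0$ for all $r\ge1$, that is, unless $f$ is constant on $[a,b]$. \qed

Finally we compare with \citet[(2.4)]{BCLQ}. Their leading term, multiplied by $k_2$, is
\[
\frac\kappa{c_2}\Bigl(\cint f'z\underline m\dif z\Bigr)^2+\frac1{\pi\iu}\oint_\Gamma\frac{f'^2}{\underline m}\dif z,
\]
where $\underline m=-1/(zu)$ is the companion Stieltjes transform. Since $z\underline m=\psi-1$, \eqref{eq:coef} turns the first term into $\kappa c_2(1-c_1)^2B^2$. Since $1/\underline m=-z+c_2(1+w)/(1-c_1)$, the second term equals
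\[
\frac{2c_2}{\pi(1-c_1)^3}\int_0^{2\pi}f'\biggl(\frac{|1+he^{\iu\varphi}|^2}{(1-c_1)^2}\biggr)^2\sin^2\varphi\dif\varphi=2c_2(1-c_1)\sum_{r\ge1}r^2\theta^{r-1}A_r^2
\]
by Parseval's identity. The sum of the two terms is \eqref{eq:v}.

\end{document}
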